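\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\ac}[1]{\|#1\|_{\mathrm{ac}}}

\begin{document}
\title{Dynamic Range of Sum-of-Sincs FRI Sampling With $2L+1$ Modulo Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Modulo folding lets an analog-to-digital converter acquire signals that exceed its range. Mulleti and Eldar showed that a finite-rate-of-innovation (FRI) signal with $L$ positive pulses, filtered by a sum-of-sincs kernel of order $L$, can be recovered from $2L+1$ consecutive modulo samples. Their method uses $N\approx\pi L\rho$ sampling intervals per period, where $\rho$ is the ratio of the signal amplitude to the folding threshold. We determine how far this can be improved for noiseless uniform samples with $N\ge 2L+1$. We construct two FRI signals with equal modulo samples whose filter outputs differ by an interpolated ramp. When the filtered pulse has linear phase, this pair gives the exact limit on $\rho$, which is asymptotic to $N/2$, for every $N\ge7(L+4)$. For large $L$ it also does so for every prime $N\ge 2L+C\sqrt{L\log L}$, and this excess over $2L$ is optimal up to a factor $O(\sqrt{\log L})$. The least rate is therefore $N=(2+o(1))\max(L,\rho)$ as $L\to\infty$. Without linear phase, the limit is determined within a factor of two. For $N\ge7(L+4)$, we give an algorithm that attains the linear-phase limit with $2L$ rounding steps.
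\end{abstract}

\section{Introduction}
A stream of $L$ known pulses with unknown amplitudes and delays is the basic example of a finite-rate-of-innovation (FRI) signal \cite{vetterli}. A sum-of-sincs (SoS) kernel turns such a signal into a trigonometric polynomial of order $L$, and $2L+1$ samples of this polynomial determine the parameters \cite{tur}.

The samples must also fit within the range $[-\lambda,\lambda]$ of the analog-to-digital converter (ADC). A modulo operation enforces this by folding the signal, and the decoder then has to undo the folds. Three quantities describe such a system: the number of samples, the number $N$ of sampling intervals per period, and the dynamic range $\rho$, which is the signal amplitude divided by $\lambda$.

For bandlimited signals, Bhandari et al. \cite{bkr} unfold by higher-order differences, and Romanov and Ordentlich \cite{ro} by linear prediction. Romero and Shafkulovska \cite{rs} relate the stability of unfolding to a shortest-vector problem. These results concern samples spread over the whole real line. For FRI signals, the method of \cite{sparse} uses $2L+1+7\rho$ samples. The Fourier-domain methods of \cite{prony,ussr} use a full period of samples, whose number grows with the number of folds. Guo and Bhandari \cite{guo} treat compactly supported kernels, with samples that cover the whole support of the output.

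The closest work is that of Mulleti and Eldar \cite{me}. They proved that a full period of modulo samples determines a trigonometric polynomial of order $K$ up to a constant when $N>2K+1$ is prime. Zhang et al. \cite{zhang} later characterized the integers $N$ with this property. Mulleti and Eldar also gave an algorithm for positive pulses that uses only $2L+1$ samples. It relies on first-order differences, and its guarantee requires $N\approx\frac{\pi}{2}\rho(2L+1)$.

This leaves the following questions about recovery from $2L+1$ samples.
\begin{itemize}
\item The known rate is proportional to the product $L\rho$. We know of no lower bound that says whether the rate must grow with $\rho$.
\item The role of a prime $N$ is understood when a full period is observed. The argument takes a discrete Fourier transform over the period, so it does not apply to $2L+1$ samples.
\end{itemize}

We answer both questions for noiseless samples and $N\ge2K+1$. The contributions are as follows.
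\begin{itemize}
\item We exhibit an ambiguity that is present at every rate, namely the trigonometric interpolant $S$ of a ramp. For large $K$, we show that no decoder can unfold all polynomials of order $K$ and dynamic range $N/2$ from $2K+1$ consecutive samples.
\item We show that $S$ is the smallest nonconstant ambiguity when $N\ge 7(K+4)$. For large $K$ the same holds at every oversampling factor bounded away from three from above, and at every prime $N\ge2K+C\sqrt{K\log K}$. It fails for $N\le 2K+c\sqrt K$ with $c<2$, whether or not $N$ is prime.
\item We realize these ambiguities by positive FRI signals. For $K=L$ and a filtered pulse with linear phase, the least rate is $N=(2+o(1))\max(L,\rho)$.
\item For $N\ge7(K+4)$, we give an algorithm that unfolds every polynomial below the exact limit in $O(K^2)$ operations.
\end{itemize}

The prime case is the main technical result. It is a finite relative of P\'olya's theorem on integer-valued entire functions (see \cite{wald}) and of Szeg\H{o}'s theorem on power series with finitely many distinct coefficients \cite{szego}. Its proof uses small integer polynomials \cite{fekete}, which also appear in \cite{rs}, P\'olya's method of bounding Hankel determinants \cite{polya}, and a power-sum argument of Dobrowolski \cite{dob}. As in \cite{me}, primality enters through the irreducibility of the cyclotomic polynomial. The new step is a filter that widens the spectral gap of the samples while a resultant keeps their Hankel determinant away from zero.

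Section~\ref{sec:problem} states the problem. Section~\ref{sec:limits} constructs the ambiguities, and Section~\ref{sec:ident} proves the matching identifiability results. Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:comp} compares the guarantees with earlier ones. The prime case is proved in the Appendix.

We write $\mathcal M_\lambda(a)=((a+\lambda)\bmod2\lambda)-\lambda$ and $(\Delta x)[n]=x[n+1]-x[n]$. The amplitude of a real periodic function is half of its peak-to-peak value,
\[
\ac{y}=\tfrac12(\max y-\min y)=\min_{c\in\mathbb R}\|y-c\|_\infty .
\]
It equals $\|y\|_\infty$ when $y$ is odd. For an algebraic polynomial, $\|\cdot\|$ is the maximum modulus on the unit circle. Logarithms are natural, and constants in $O(\cdot)$ are absolute unless a subscript indicates otherwise.

\section{Problem Statement}\label{sec:problem}
Consider the FRI signal
\begin{equation}
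f(t)=\sum_{\ell=1}^L a_\ell h(t-t_\ell)
\end{equation}
under the following assumptions.
\begin{enumerate}
\item[A1] The pulse $h$ is known, real, and compactly supported, with Fourier transform $H$.
\item[A2] $a_\ell\ge0$ and $t_\ell\in(0,T_d]$. Thus there are at most $L$ pulses.
\item[A3] The SoS kernel has order $K=L$ and coefficients $c_k=c_{-k}^*$. Moreover, $b_k=c_kH(k\omega_0)\ne0$ for $|k|\le K$, where $\omega_0=2\pi/T_d$.
\end{enumerate}
On the observation interval, the filter output is \cite{tur,me}
\begin{equation}\label{eq:y}
y(t)=\sum_{|k|\le K}b_ks[k]e^{\jj k\omega_0t},\quad s[k]=\sum_{\ell}a_\ell e^{-\jj k\omega_0t_\ell}.
\end{equation}
We identify $y$ with this periodic function and measure $\ac y$ over a whole period. The filtered pulse has \emph{linear phase} if, for some $t_0$, all $b_ke^{\jj k\omega_0t_0}$ are real. This holds for real $c_k$ and a symmetric pulse, which covers the Dirac and spline examples in \cite{me}.

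We observe $\mathcal M_\lambda(y)$ at $2K+1$ consecutive points with spacing $T_s$. Put
\[
N=\frac{T_d}{T_s},\quad E=N-2K-1,\quad\theta=\frac\pi N,\quad\zeta=e^{2\jj\theta}.
\]
As in \cite{me}, we assume $N\ge2K+1$ throughout. The number $N$ need not be an integer. Let $D_{\rm FRI}(L,N)$ be the supremum of the $\rho$ for which the samples distinguish all signals $f$ with $\ac y\le\rho\lambda$. Our goal is to compute this quantity.

Let $u$ denote time in units of $T_s$, measured from the central sample. The samples are then taken at $u=-K,\dots,K$. Let $\mathcal T$ be the space of real functions $p(u)=\sum_{|k|\le K}p_ke^{2\jj\theta ku}$. Any $2K+1$ real sample values have a unique interpolant in $\mathcal T$. Define
\begin{align}
\mathcal A&=\{p\in\mathcal T:\ p(n)\in\mathbb Z\text{ for }n=-K,\dots,K\},\nonumber\\
D(K,N)&=\min\{\ac p:\ p\in\mathcal A\text{ nonconstant}\}.
\end{align}
The minimum exists because $\mathcal A/\mathbb Z$ is a lattice in $\mathcal T/\mathbb R$.

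\begin{lemma}\label{lem:basic}
The modulo samples determine every $y\in\mathcal T$ with $\ac y\le\rho\lambda$, up to a constant in $2\lambda\mathbb Z$, if and only if $\rho<D(K,N)$.
\end{lemma}
\begin{proof}
Two such polynomials have equal modulo samples exactly when their difference is $2\lambda p$ with $p\in\mathcal A$, and then $\ac p\le\rho$. Conversely, $\lambda p$ and $-\lambda p$ have equal modulo samples for every $p\in\mathcal A$.
\end{proof}

\section{Limits on the Dynamic Range}\label{sec:limits}
\subsection{The Ramp Ambiguity}
We use the $q$-binomial theorem in the form
\begin{equation}\label{eq:qbin}
\prod_{i=1}^m\big(1+ze^{\jj\theta(2i-m-1)}\big)=\sum_{l=0}^m z^l\prod_{i=1}^l\frac{\sin\theta(m+1-i)}{\sin\theta i}
\end{equation}
for integers $m<N$. All coefficients on the right are positive. Define
\begin{align}
S(u)&=\sum_{k=1}^K(-1)^{k+1}w_k\frac{\sin2\theta ku}{\sin\theta k},\label{eq:S}\\
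w_k&=\prod_{i=1}^k\frac{\sin\theta(K+1-i)}{\sin\theta(K+i)}.\nonumber
\end{align}
With $w_0=1$, we have
\[
1-S(u+\tfrac12)+S(u-\tfrac12)=\sum_{|k|\le K}(-1)^kw_{|k|}e^{2\jj\theta ku}.
\]
By \eqref{eq:qbin} with $m=2K$ and $z=-e^{2\jj\theta u}$, the right side vanishes at $u=\pm\frac12,\dots,\pm(K-\frac12)$. Since $S(0)=0$, it follows that
\[
S(n)=n,\qquad n=-K,\dots,K .
\]
Hence $S$ is an odd element of $\mathcal A$, and $D(K,N)\le\|S\|_\infty$.

\subsection{Size of the Ambiguities}
Interpolants of data on part of a period are often very large on the rest of it. The next theorem shows that $S$ is not. It also gives a smaller ambiguity when $E$ is small. Put $\epsilon_K=\sqrt{(\log K)/K}+1/K$.

\begin{theorem}[Ambiguities]\label{thm:limits}
Let $K\ge1$ and $N\ge2K+1$.
\begin{enumerate}
\item We have $(1-\epsilon_K)N/2\le\|S\|_\infty<N$. If $2E(E+1)\ge\pi N$, then $\|S\|_\infty\le N/2$.
\item There is a nonzero odd $p\in\mathcal A$ with
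\begin{equation}\label{eq:mink}
\|p\|_\infty\le O(\log 2K)\,(2eK)^{E^2/(4K)}.
\end{equation}
\item If $K$ exceeds an absolute constant, there is a nonzero odd $p\in\mathcal A$ with $\|p\|_\infty\le N/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part 1:} Let
\begin{equation}\label{eq:psi}
\psi(u)=\sin\theta u\prod_{n=1}^K\Big(1-\frac{\cos^2\theta u}{\cos^2\theta n}\Big).
\end{equation}
This is a constant multiple of $\prod_{|n|\le K}\sin\theta(u-n)$. For $|u|<N/2$ with $\psi(u)\ne0$, integrate
\[
\frac{v-S(v)}{\psi(v)\sin\theta(v-u)}
\]
around the strip $|\operatorname{Re}v|\le N/2$. The integrand decays exponentially, and its only pole is $v=u$. Both $S$ and the denominator have period $N$. Combining the two sides of the strip and taking real parts gives
\[
u-S(u)=\frac{\psi(u)}2\int_{\mathbb R}\frac{\cos\theta u\,\cosh\theta s}{\cos^2\theta u+\sinh^2\theta s}\,\frac{\mathrm ds}{\psi(\frac N2+\jj s)}.
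\]
The first factor of the integrand is positive and has integral $N$. By \eqref{eq:psi}, $\psi(N/2+\jj s)$ is real and at least $1$. Therefore
\begin{equation}\label{eq:err}
u-S(u)=\tfrac N2\,\kappa(u)\psi(u),\qquad 0\le\kappa(u)\le1 .
\end{equation}

For $K\le u\le N-K$, every factor in \eqref{eq:psi} lies in $[0,1]$. The lower bound is trivial for $K=1$. For $K\ge2$, take $u=(1-\eta)N/2$ with $\eta^2=(\log K)/K$. If $u\le K$, then $\|S\|_\infty\ge S(K)\ge u$. Otherwise $\cos\theta u\ge\eta$ gives $\psi(u)\le(1-\eta^2)^K\le1/K$, and the lower bound follows from \eqref{eq:err}.

For the upper bounds, \eqref{eq:err} gives $|S|\le N/2$ on $[K,N/2]$. For nonintegral $u\in[0,K]$,
\[
\left|\frac{\psi(u)}{\psi(u+1)}\right|=\frac{\sin\theta(K-u)}{\sin\theta(K+1+u)}\le1,
\]
because the two angles sum to at most $\pi$ and the first is the smaller. So $|\psi|\le1$ on $[0,K]$, and $\|S\|_\infty\le K+N/2<N$. On $[K-1,K]$ the ratio is at most $\pi/(2\min(2K,E))$, so this number also bounds $|\psi|$ on $[0,K]$. If $K\ge2$ and $2E(E+1)\ge\pi N$, it is at most $(E+1)/N=1-2K/N$. Indeed, this is the hypothesis when $E\le2K$, and otherwise $\pi/(4K)<1/2<(E+1)/N$. Thus $|S|\le N/2$ on $[0,K]$ as well. If $K=1$, the hypothesis gives $N>4$, and $\|S\|_\infty=1/\sin2\theta\le N/4$.

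\emph{Part 2:} Let $J=2K+1$ and $0<\varphi\le\pi/J$. Put
\begin{align*}
V(\varphi)&=\prod_{d=1}^{2K}(2\sin\varphi d)^{J-d},\\
V_o(\varphi)&=\big|\det(\sin2\varphi kn)_{k,n=1}^K\big|.
\end{align*}
Since $\sin kx/\sin x$ is monic of degree $k-1$ in $2\cos x$,
\[
V_o(\varphi)=\prod_{n}\sin2\varphi n\prod_{n<l}4\sin\varphi(l-n)\sin\varphi(l+n).
\]
Also, $V(\varphi)$ is the product of $2\sin\varphi(l-n)$ over $-K\le n<l\le K$. Comparing factors gives
\begin{equation}\label{eq:Vo}
V_o(\varphi)^2=4^{-K}V(\varphi)\prod_{n=1}^K\cot\varphi n .
\end{equation}
We differentiate $\log V$, pair $d$ with $J-d$, and use $\sin\varphi d\ge\varphi d(1-\varphi d/\pi)\ge\varphi d(J-d)/J$. This yields
\begin{align*}
(\log V)'(\varphi)&=\frac{\sin J\varphi}2\sum_{d=1}^{2K}\frac{d(J-d)}{\sin\varphi d\,\sin\varphi(J-d)}\\
&\le(\pi-J\varphi)\,J\varphi^{-2}\log(2eK).
\end{align*}
Integrating with $\varphi=\pi/x$, we obtain
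\[
\log\frac{V(\pi/J)}{V(\theta)}\le\log(2eK)\int_J^N\frac{J(x-J)}x\,\mathrm dx\le\frac{E^2}2\log(2eK).
\]
For odd $p\in\mathcal T$, consider the linear map from $(p(n))_{n=1}^K$ to $(p(nN/J))_{n=1}^K$. Its determinant has modulus $V_o(\pi/J)/V_o(\theta)$. By \eqref{eq:Vo} and the monotonicity of the cotangent, this is at most $(2eK)^{E^2/4}$. Minkowski's linear forms theorem \cite{cassels} gives a nonzero odd $p\in\mathcal A$ with $|p(nN/J)|\le(2eK)^{E^2/(4K)}$ for all $|n|\le K$. These $J$ points are equispaced over a period, and their Lebesgue constant is $O(\log2K)$ \cite[Ch.~X]{zygmund}. This proves \eqref{eq:mink}.

\emph{Part 3:} If $E\le1.8\sqrt K$, the bound \eqref{eq:mink} is $O(K^{0.81}\log2K)$, which is below $N/2$ for large $K$. If $E>1.8\sqrt K$ and $K$ is large, then $(2E-\pi)(E+1)\ge2\pi K$. This is the hypothesis of Part~1.
\end{proof}

\section{Identifiability Results}\label{sec:ident}
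We now show that, under mild conditions on $N$, no nonconstant ambiguity is smaller than the ramp. We treat trigonometric polynomials first and FRI signals afterwards.

\subsection{Trigonometric Polynomials}
The \emph{degree} of a sequence $x[-K],\dots,x[K]$ is the degree of the algebraic polynomial that interpolates it. The following functionals show that an integer sequence of degree two or more has a large interpolant in $\mathcal T$. For $2\le d\le2K$ and $m=\lceil d/2\rceil$, let
\[
W_m(z)=\prod_{k=m+1}^K\frac{z+z^{-1}-2\cos2\theta k}{2-2\cos2\theta k}=\sum_{|n|\le K-m}W_m[n]z^n
\]
and
\begin{equation}\label{eq:Fd}
\mathcal F_d(x)=\sum_{|n|\le K-m}W_m[n]\,(\Delta^dx)[n-m].
\end{equation}
Only $x[-K],\dots,x[K]$ occur in \eqref{eq:Fd}. For $p\in\mathcal T$, we write $\mathcal F_d(p)$ for its value on the samples of $p$.

\begin{lemma}\label{lem:degree}
If $x$ has degree at most $d$, then $\mathcal F_d(x)$ equals the constant $\Delta^dx$. If $N\ge7(m+4)$, then
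\begin{equation}\label{eq:Fbound}
|\mathcal F_d(p)|\le\frac{1.7}N\,\ac p\qquad\text{for all }p\in\mathcal T.
\end{equation}
In that case, every $p\in\mathcal A$ whose samples have degree exactly $d$ satisfies $\ac p>N/2$.
\end{lemma}
\begin{proof}
The first claim follows from $W_m(1)=1$. We have
\[
W_m(\zeta^l)=\prod_{k=m+1}^K\Big(1-\frac{\sin^2\theta l}{\sin^2\theta k}\Big).
\]
This vanishes for $m<|l|\le K$ and lies in $[0,1]$ for $|l|\le m$. For $k\ne0$ and any $c$, the number $|p_k|$ is the mean of $p-c$ times a shifted cosine. Hence $|p_k|\le\frac2\pi\ac p$. Together with $|\zeta^k-1|\le2\pi|k|/N$, this gives
\[
|\mathcal F_d(p)|\le\frac{8\sigma}N\ac p,\qquad\sigma=\sum_{k=1}^mk\Big(\frac{2\pi k}N\Big)^{d-1}.
\]
Here $2\pi k/N\le0.9k/(m+4)$. So $\sigma\le0.18$ for $m=1$, and $\sigma\le0.15^2+2(0.3)^2<0.21$ for $m=2$. For $m\ge3$, we use $d\ge2m-1$ and $\sum_{k\le m}k^{2m-1}\le1.5\,m^{2m-1}$ to get
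\[
\sigma\le1.5\,m(0.81)^{m-1}\Big(\frac m{m+4}\Big)^{2m-2}\le1.5\cdot2.2\cdot\Big(\frac37\Big)^4,
\]
which is also below $0.21$. This proves \eqref{eq:Fbound}. For the last claim, $\mathcal F_d(p)$ is a nonzero integer, so $\ac p\ge N/1.7$.
\end{proof}

\begin{theorem}[Exact Dynamic Range for Trigonometric Polynomials]\label{thm:exact}
There are absolute constants $C$ and $K_0$, and a number $K_1(\eta)$ for each $\eta>0$, with the following property. Suppose that one of these conditions holds:
\begin{enumerate}
\item[(a)] $N\ge7(K+4)$;
\item[(b)] $N\ge(6+\eta)K$ and $K\ge K_1(\eta)$;
\item[(c)] $N$ is prime, $N\ge2K+C\sqrt{K\log K}$, and $K\ge K_0$.
\end{enumerate}
Then every $p\in\mathcal A$ with $\ac p\le N/2$ equals $aS+b$ for some integers $a$ and $b$, and
\begin{equation}\label{eq:main}
(1-\epsilon_K)\frac N2\le D(K,N)=\|S\|_\infty\le\frac N2 .
\end{equation}
\end{theorem}
\begin{proof}
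Let $p\in\mathcal A$ with $\ac p\le N/2$, and let $d$ be the degree of its samples. We show that $d\le1$.

Under (a), Lemma~\ref{lem:degree} excludes every degree from $2$ to $2K$. In the other two cases we may therefore assume $N<7(K+4)\le8K$.

Under (b), we have
\[
|(\Delta^ip)[n]|\le N^2\Big(2\sin\frac\pi{6+\eta}\Big)^i .
\]
The right side is below $1$ for some $i=O_\eta(\log N)$. The differences are integers, so they vanish, and $d=O_\eta(\log N)$. Under (c), Lemma~\ref{lem:prime} in the Appendix gives $d=O(\log N)$. In both cases $N\ge7(\lceil d/2\rceil+4)$ for large $K$, and Lemma~\ref{lem:degree} gives $d\le1$.

Uniqueness of interpolation now gives $p=aS+b$ with $a,b\in\mathbb Z$. Each of the three conditions implies $2E(E+1)\ge\pi N$. So \eqref{eq:main} follows from Theorem~\ref{thm:limits}.
\end{proof}

Conditions (b) and (c) cannot be weakened much. For $N=6K$, the polynomial $2\cos(\pi u/3)$ belongs to $\mathcal A$, so $D(K,6K)\le2$. Thus the constant $6$ in (b) is sharp, and (c) is false without an arithmetic condition on $N$. If $N\le2K+c\sqrt K$ for a fixed $c<2$, then \eqref{eq:mink} gives $D(K,N)=o(K)$. Thus the excess over $2K$ in (c) is optimal up to a factor $O(\sqrt{\log K})$. In particular, a prime with $E\le\sqrt{K/\log K}$ gives a dynamic range of only $O(\log K)$ from $2K+1$ samples.

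\subsection{FRI Signals}
We use the Carath\'eodory--Toeplitz theorem \cite[Ch.~4]{gs}. A Hermitian Toeplitz matrix $(s[i-l])_{i,l=0}^L$ is positive semidefinite and singular if and only if $s[k]$ has the form in \eqref{eq:y} with $a_\ell\ge0$. The measure $\sum_\ell a_\ell\delta(t-t_\ell)$ is then unique.

\subsubsection{Sufficient condition}
Suppose two signals have equal modulo samples and amplitudes below $\lambda D(L,N)$. By Lemma~\ref{lem:basic}, their sequences $s[k]$ agree for $k\ne0$. Their Toeplitz matrices therefore differ by a multiple of the identity. Both have smallest eigenvalue zero, so they are equal, and the signals coincide. This way of removing the unknown constant is due to \cite{me}; see also \cite{ussr}. Hence $D_{\rm FRI}(L,N)\ge D(L,N)$.

\subsubsection{Necessary condition}
Let $p\in\mathcal A$ be nonzero and odd. In the variable $t$, write $2\lambda p=\sum_kb_k\sigma[k]e^{\jj k\omega_0t}$. Then $\sigma[0]=0$, so $\mathbf A=(\sigma[i-l])_{i,l=0}^L$ is a nonzero Hermitian matrix with trace zero. Let $-\mu_-<0<\mu_+$ be its extreme eigenvalues, and put
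\[
\tau=\frac{\mu_+}{\mu_++\mu_-},\qquad\beta=\frac{\mu_+\mu_-}{\mu_++\mu_-}.
\]
The Toeplitz matrices $\beta\mathbf I+\tau\mathbf A$ and $\beta\mathbf I-(1-\tau)\mathbf A$ are positive semidefinite and singular. They define two distinct FRI signals, with filter outputs
\begin{equation}\label{eq:pair}
b_0\beta+2\lambda\tau p\quad\text{and}\quad b_0\beta-2\lambda(1-\tau)p .
\end{equation}
The outputs differ by $2\lambda p$, so their modulo samples agree. Thus $D_{\rm FRI}(L,N)\le2\|p\|_\infty$.

Now suppose that the filtered pulse has linear phase. The coefficients $p_k$ are imaginary, so a diagonal unitary matrix conjugates $\mathbf A$ to a purely imaginary Hermitian matrix. The spectrum of such a matrix is symmetric about zero. Hence $\tau=1/2$ and $D_{\rm FRI}(L,N)\le\|p\|_\infty$. The two Toeplitz matrices also have equal rank in this case. By adding arbitrarily weak common pulses, we obtain the same bound for signals with exactly $L$ pulses.

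The next theorem collects these conclusions.

\begin{theorem}[Dynamic Range and Sampling Rate for FRI Signals]\label{thm:fri}
Assume A1--A3 and $N\ge2L+1$.
\begin{enumerate}
\item If (a), (b) or (c) holds with $K=L$, then
\[
\|S\|_\infty\le D_{\rm FRI}(L,N)\le2\|S\|_\infty .
\]
With linear phase, $D_{\rm FRI}(L,N)=\|S\|_\infty$.
\item Let $N^*(L,\rho)$ be the infimum of the $N\ge2L+1$ at which the samples distinguish all $f$ with $\ac y\le\rho\lambda$. With linear phase,
\[
N^*(L,\rho)=(2+o(1))\max(L,\rho)
\]
as $L\to\infty$, uniformly in $\rho>0$.
\item If $N\le2L+c\sqrt L$ for a fixed $c<2$, then $D_{\rm FRI}(L,N)=o(L)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For Part 1, use Theorem~\ref{thm:exact} and take $p=S$ in \eqref{eq:pair}. For Part 3, take $p$ from \eqref{eq:mink}. For Part 2, the last statement of Theorem~\ref{thm:limits} shows that $N\ge2\rho$ is necessary when $L$ is large. Conversely, let $N$ be the least prime that exceeds both $2L+C\sqrt{L\log L}$ and $2\rho/(1-\epsilon_L)$. Then $D_{\rm FRI}(L,N)>\rho$ by (c). The prime number theorem gives $N=(2+o(1))\max(L,\rho)$.
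\end{proof}

\section{Recovery Algorithm}\label{sec:alg}
Under condition (a), successive rounding attains the limit. The method uses higher-order differences, as in \cite{bkr}, and fixes one integer at a time, as in nearest-plane decoding \cite{babai}. The filters $W_m$ make this possible without extra samples.

Choose $u_*$ with $S(u_*)=\|S\|_\infty$. For a sequence $x$ with interpolant $q\in\mathcal T$, define
\[
\mathcal F_1(x)=\frac{q(u_*)-q(-u_*)}{2\|S\|_\infty}.
\]
Then $\mathcal F_1(x)=\Delta x$ when $x$ has degree at most one, and $|\mathcal F_1(x)|\le\ac q/\|S\|_\infty$ for all $x$. The algorithm has three steps.
\begin{enumerate}
\item Set $x[n]=\mathcal M_\lambda(y(n))/(2\lambda)$ for $|n|\le K$.
\item For $d=2K,2K-1,\dots,1$, update
\[
x[n]\leftarrow x[n]-\operatorname{round}\big(\mathcal F_d(x)\big)\binom{n+K}d .
\]
\item Return the interpolant of $2\lambda x$ in $\mathcal T$.
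\end{enumerate}
The functionals and the interpolation matrix depend only on $K$ and $N$. Once they are stored, the algorithm takes $O(K^2)$ arithmetic operations.

\begin{theorem}\label{thm:alg}
If $N\ge7(K+4)$, $y\in\mathcal T$, and $\ac y<\lambda D(K,N)$, the algorithm returns $y$ up to a constant in $2\lambda\mathbb Z$.
\end{theorem}
\begin{proof}
By Newton's interpolation formula, initially
\[
x[n]=\frac{y(n)}{2\lambda}+\sum_{d=0}^{2K}\xi_d\binom{n+K}d,\qquad\xi_d\in\mathbb Z .
\]
Suppose the terms of degree greater than $d$ have been removed. Then $\mathcal F_d(x)=\xi_d+\mathcal F_d(y)/(2\lambda)$. For $d\ge2$, the second term has modulus at most $0.425$ by \eqref{eq:Fbound} and \eqref{eq:main}. For $d=1$, its modulus is below $1/2$ because $D(K,N)=\|S\|_\infty$. So each rounding returns $\xi_d$, and only $\xi_0$ remains.
\end{proof}

For an FRI signal, the output gives $s[k]$ for $k\ne0$. The amplitudes and delays then follow from the smallest-eigenvalue method of \cite{me}.

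\section{A Comparison of Guarantees}\label{sec:comp}
\begin{table*}[t]
\centering
\caption{Noiseless guarantees for $L$ positive pulses and dynamic range $\rho$; $M_\lambda$ is the number of folds per period}
\label{tab}
\begin{tabular}{|l|c|c|l|}
\hline
Result & Samples & Rate $N=T_d/T_s$ & Type\\
\hline
Higher-order differences \cite{sparse} & $2L+1+7\rho$ & $\approx4\pi eL$ & Algorithm\\
Fourier--Prony \cite{prony,ussr} & $N$ & $2(L+M_\lambda+1)$ & Algorithm\\
Full period \cite{me} (see also \cite{zhang}) & $N$ & prime $N>2L+1$ & Identifiability\\
First-order differences \cite{me} & $2L+1$ & $\approx\frac\pi2\rho(2L+1)$ & Algorithm\\
\hline
Theorem~\ref{thm:alg} & $2L+1$ & $\max(7L+28,\,(2+o(1))\rho)$ & Algorithm\\
Theorem~\ref{thm:fri} & $2L+1$ & $(2+o(1))\max(L,\rho)$ & Identifiability; optimal for linear phase\\
\hline
\end{tabular}
\end{table*}

Table~\ref{tab} lists the guarantees. The earlier results that involve $\rho$ assume an a priori bound $|y|\le\rho\lambda$, which implies our condition $\ac y\le\rho\lambda$. For $\rho\ge L$ and large $L$, the rate in \cite{me} can be lowered by a factor of about $\pi L/2$ with the same number of samples. With linear phase it cannot be lowered further.

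The gain is also visible for small $L$. An example in \cite{me} has $L=6$ and oversampling factor $8$, so $N=104$, and it operates at $\rho=5$. Condition (a) holds, and evaluating \eqref{eq:S} gives $\|S\|_\infty\approx31.9$. The same $13$ samples therefore determine every signal whose dynamic range is below this value, and the pair \eqref{eq:pair} shows that they fail at this value.

These statements concern exact samples. Interpolation from part of a period can be badly conditioned even without folding, and we make no claim about noise.

\section{Conclusions}
We studied the dynamic range that $2L+1$ consecutive noiseless modulo samples can support for positive FRI signals and an SoS kernel of order $L$. For a filtered pulse with linear phase, and under the rate conditions of Theorem~\ref{thm:exact}, it equals the peak of an interpolated ramp. For large $L$, the least rate $N\ge2L+1$ is then proportional to the larger of $L$ and $\rho$, in place of their product. Three problems remain open: closing the gap of $\sqrt{\log L}$ in the excess rate, treating nonprime $N$ below $6L$, and finding an efficient decoder at the lowest prime rates.

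\appendix[Integer Samples at Prime Rates]
\begin{lemma}\label{lem:prime}
There is an absolute constant $C_1$ such that the following holds for all sufficiently large primes $N$. Suppose $N\le8K$ and $E\ge C_1\sqrt{N\log N}$. If $p\in\mathcal A$ and $\ac p\le N/2$, then the samples of $p$ have degree $O(\log N)$.
\end{lemma}

We first record a bound on the arc $\Gamma_\delta=\{e^{\jj\varphi}:|\varphi|\le\pi-\delta\}$, where $0<\delta<\pi$. There are real monic polynomials $P_i$ of degree $i$ with
\begin{equation}\label{eq:cheb}
|P_i|\le7e^{-i\delta^2/8}\quad\text{on }\Gamma_\delta .
\end{equation}
Indeed, $z+z^{-1}$ maps $\Gamma_\delta$ onto an interval of length $4\cos^2(\delta/2)$. The monic Chebyshev polynomial $\mathsf T_l$ of this interval is bounded there by $2\cos^{2l}(\delta/2)$. Take $P_{2l}=z^l\mathsf T_l(z+z^{-1})$ and $P_{2l+1}=zP_{2l}$, and use $\cos x\le e^{-x^2/2}$ and $2e^{\pi^2/8}<7$.

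\begin{proof}[Proof of Lemma~\ref{lem:prime}]
We may assume that $p$ is nonconstant. After subtracting $p(0)$, we have $|p|\le N$. Let $\mathcal B=\{\zeta^k:|k|\le K\}$, and let $\mathcal G$ be the set of the other $E$ roots of $z^N-1$. Put
\[
G(z)=\prod_{v\in\mathcal G}(z-v),\qquad\Phi(z)=\frac{z^N-1}{z-1}.
\]
The polynomial $G$ equals \eqref{eq:qbin} with $m=E$, so $\|G\|=G(1)$. Distinct $N$th roots of unity are at distance at least $4/N$. Write
\[
x_n=p(n-K)=\sum_{w\in\mathcal B}\gamma_ww^n,\qquad0\le n\le2K,
\]
so that $\sum_w|\gamma_w|\le N^2$. For a polynomial $U$, put $\Lambda(U)=\sum_w\gamma_wU(w)$. This is an integer whenever $U\in\mathbb Z[z]$ and $\deg U\le2K$. The implied constants below do not depend on $C_1$.

\emph{Step 1: The samples satisfy a recurrence.}
We have $\mathcal B\subset\Gamma_\varepsilon$ for $\varepsilon=\pi E/N$. Let $d=\lceil64\varepsilon^{-2}\log N\rceil$. For large $C_1$ and $N$, we have $d\le K/2$. Expand a polynomial of degree at most $d$ as $Q=\sum_{i\le d}q_iP_i$, with $\delta=\varepsilon$ in \eqref{eq:cheb}. This change of basis has determinant one. Minkowski's linear forms theorem gives a nonzero $Q\in\mathbb Z[z]$ with $|q_i|\le e^{(2i-d)\varepsilon^2/16}$. On $\Gamma_\varepsilon$,
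\[
|Q|\le7(d+1)e^{-d\varepsilon^2/16}<N^{-2}.
\]
Dividing by a power of $z$, we may assume $Q(0)\ne0$. For $0\le n\le2K-\deg Q$, the integer $\Lambda(z^nQ)$ has modulus below one, so it is zero.

Extend $x_n$ to all $n\ge0$ by this recurrence, and define the linear functional $\tilde\Lambda$ by $\tilde\Lambda(z^n)=x_n$. It agrees with $\Lambda$ up to degree $2K$. Let $R\in\mathbb Z[z]$ be the primitive minimal polynomial of the extended sequence. Let $r\ge1$ be its degree, $a>0$ its leading coefficient, and $\alpha_1,\dots,\alpha_r$ its roots with multiplicity. Since $R$ divides $Q$, the roots are nonzero, $r\le K/2$, and
\begin{equation}\label{eq:r0}
r=O(N^2E^{-2}\log N).
\end{equation}

By minimality, the form $(U,V)\mapsto\tilde\Lambda(UV)$ is nondegenerate on $\mathbb C[z]/(R)$. Hence $\det(x_{i+l})_{0\le i,l<r}$ is a nonzero integer. Multiplication by a polynomial $Z$ on this space has determinant $\prod_iZ(\alpha_i)$. So, for $\deg Z\le2K-2r$,
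\begin{equation}\label{eq:hankel}
\Big|\det\big(\Lambda(z^{i+l}Z)\big)_{0\le i,l<r}\Big|\ge\prod_{i=1}^r|Z(\alpha_i)| .
\end{equation}

We also need a bound on the Mahler measure $M=a\prod_i\max(1,|\alpha_i|)$. Let $m=2K+2-r$, and let $\mathcal L\subset\mathbb Z^m$ consist of the coefficient vectors of $RU$ with $U\in\mathbb Z[z]$ and $\deg U<m-r$. This lattice is primitive by Gauss's lemma, so it has the same covolume as $\mathcal L^\perp\cap\mathbb Z^m$. The latter has rank $r$ and contains the independent vectors $(x_{i+n})_{0\le n<m}$ for $0\le i<r$. By Hadamard's inequality, the covolume is at most $N^{2r}$. On the other hand, each Gram--Schmidt vector of the basis $R,zR,\dots$ of $\mathcal L$ is $R$ times a monic polynomial. Its Euclidean norm is at least its Mahler measure, hence at least $M$. So $M^{m-r}\le N^{2r}$. Since $m-r\ge K\ge N/8$,
\begin{equation}\label{eq:mahler}
M^N\le N^{16r}.
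\end{equation}

\emph{Step 2: A filter that widens the gap.}
Choose $\mathcal I\subset\mathcal B\setminus\{1\}$ with $2r$ elements so as to maximize the product of the pairwise distances in $\mathcal G\cup\mathcal I$. Put
\[
F(z)=G(z)\prod_{w\in\mathcal I}(z-w),\qquad\nu=\deg F=E+2r<N .
\]
Fix $w\in\mathcal I$, and let $F_w=F/(z-w)$. For every $N$th root of unity $v\ne1$, we have $|F_w(v)|\le|F_w(w)|$. This is clear for $v\in\mathcal G\cup\mathcal I$. For any other $v$, it follows by exchanging $w$ with $v$. Summing over all $N$th roots of unity gives $\sum_vvF_w(v)=0$, so $|F_w(1)|\le N|F_w(w)|$. By discrete Fourier inversion, every coefficient of $F_w$ has modulus at most $2|F_w(w)|$. Hence
\begin{equation}\label{eq:fekete}
\|F_w\|\le2N|F_w(w)|,\qquad\|F\|\le4N|F_w(w)| .
\end{equation}

The quotient $F_w(w)/G(w)$ is the divided difference of $F_w$ on $\mathcal G\cup\{w\}$. The Hermite--Genocchi formula on the unit disk and Bernstein's inequality give
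\[
\left|\frac{F_w(w)}{G(w)}\right|\le\frac{\|F_w^{(E)}\|}{E!}\le\Big(\frac{e\nu}E\Big)^E\|F_w\| .
\]
Let $\delta_w$ be the angular distance from $w$ to $-1$. All points of $\mathcal G$ are closer to $-1$ than $w$ is, so $|G(w)|\le(2\delta_w)^E$. With \eqref{eq:fekete}, we get $1\le2N(2e\nu\delta_w/E)^E$. Since $(2N)^{1/E}\to1$, for large $N$ we have
\begin{equation}\label{eq:gap}
\mathcal I\cup\{1\}\subset\Gamma_\delta,\qquad\delta=\frac E{6(E+2r)} .
\end{equation}

Our filter is the polynomial $Z=\Phi/F$, of degree $2K-2r$. It vanishes on $\mathcal B$ outside $\mathcal I\cup\{1\}$. For $w\in\mathcal I$, \eqref{eq:fekete} gives
\[
|Z(w)|=\frac N{|w-1|\,|F_w(w)|}\le\frac{N^3}{\|F\|}.
\]
Also, $|F(1)|\ge(4/N)^{2r}G(1)$ and $\|F\|\le2^{2r}G(1)$. Therefore $|Z(1)|\le N^{2r+1}/\|F\|$.

\emph{Step 3: The recurrence has order $O(\log N)$.}
We estimate both sides of \eqref{eq:hankel} for this $Z$. The determinant does not change if the monomials are replaced by the polynomials $P_i$ for the arc in \eqref{eq:gap}. By the Cauchy--Binet formula, it equals
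\[
\sum_{\substack{\mathcal J\subset\mathcal I\cup\{1\}\\|\mathcal J|=r}}\Big(\det(P_i(w))_{i<r,\,w\in\mathcal J}\Big)^2\prod_{w\in\mathcal J}\gamma_wZ(w).
\]
By \eqref{eq:cheb}, each inner determinant has modulus at most $r!\,7^re^{-\delta^2r(r-1)/16}$. The factor $Z(1)$ occurs at most once in each product. Also, $\sum_{\mathcal J}\prod_{w\in\mathcal J}|\gamma_w|\le N^{2r}$. So the left side of \eqref{eq:hankel} is at most
\begin{equation}\label{eq:upper}
N^{O(r)}\,\|F\|^{-r}e^{-\delta^2r(r-1)/8}.
\end{equation}

Since $N$ is prime, $\Phi$ is irreducible of degree $N-1>r$. The resultant $a^{N-1}\prod_i\Phi(\alpha_i)$ is therefore a nonzero integer. The maximum principle gives $|F(\alpha)|\le\|F\|\max(1,|\alpha|)^{N-1}$. By \eqref{eq:mahler},
\begin{equation}\label{eq:lower}
\prod_i|Z(\alpha_i)|\ge\|F\|^{-r}M^{-(N-1)}\ge\|F\|^{-r}N^{-16r}.
\end{equation}
Comparing \eqref{eq:upper} and \eqref{eq:lower}, we find
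\[
\frac{(r-1)E^2}{(E+2r)^2}=O(\log N).
\]
If $r\ge E$, this gives $E^2=O(r\log N)$. Then \eqref{eq:r0} gives $E^4=O(N^2\log^2N)$, which is false for large $C_1$. Hence $r<E$, and $r=O(\log N)$.

\emph{Step 4: The roots are roots of unity.}
This step follows \cite{dob}. By \eqref{eq:mahler}, $\log M=O(N^{-1}\log^2N)$, so $M^{8r^2}\le2$ for large $N$. In particular $a=1$. The power sums $\pi_n=\sum_i\alpha_i^n$ are thus integers, and $|\pi_n|\le2r$ for $n\le8r^2$. Choose a prime $q$ with $4r<q\le8r$. Since $\pi_{qn}\equiv\pi_n\pmod q$, we get $\pi_{qn}=\pi_n$ for $1\le n\le r$. By Newton's identities, the map $\alpha\mapsto\alpha^q$ permutes the roots of $R$. They are nonzero, so they are roots of unity.

\emph{Step 5: Every root equals one.}
Suppose not. Then $R$ has a cyclotomic factor other than $z-1$. Its value at $1$ is a nonzero integer, so it has a root $\alpha$ with $|1-\alpha|\ge1$. After conjugation, $\arg\alpha\in[\pi/3,\pi]$.

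Let $R_1=R/(z-\alpha)$ and $\chi=\Lambda(R_1)$. For every polynomial $U$, we have $\tilde\Lambda(R_1U)=\chi U(\alpha)$. Thus $\chi\ne0$ by the minimality of $R$. The number $\chi\in\mathbb Z[\alpha]$ has at most $r$ conjugates, each of modulus at most $2^rN$. Its norm is a nonzero integer, so $|\chi|\ge(2^rN)^{-r}$. Since $R$ and $\Phi$ are coprime, $\alpha^N\ne1$, and the same argument gives $|\alpha^N-1|\ge2^{-r}$.

Take $Y=\prod_{k=1}^r(z-\zeta^k)$ and $U=(z^N-1)/(GY)$. Then $\deg(R_1U)=2K$, so
\[
\chi U(\alpha)=\Lambda(R_1U)=\sum_{k=1}^r\gamma_{\zeta^k}R_1(\zeta^k)U(\zeta^k).
\]
Here $|U(\alpha)|\ge4^{-r}/|G(\alpha)|$, $|R_1(\zeta^k)|\le2^r$, and $|U(\zeta^k)|\le N^r/|G(\zeta^k)|$. It follows that
\begin{equation}\label{eq:Gup}
\min_{1\le k\le r}|G(\zeta^k)|\le e^{O(\log^2N)}|G(\alpha)| .
\end{equation}

We show that $|G(\alpha)|$ is in fact much smaller. For $|z|=1$, $z^N\ne1$, and $0\le\arg z\le\pi-\theta$,
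\[
\left|\frac{G(\zeta z)}{G(z)}\right|=\frac{|z-\zeta^K|}{|z-\zeta^{-K-1}|}\le1 .
\]
So for large $N$ there is a point $\alpha'=\alpha\zeta^{-l}$ with argument in $[\pi/5,\pi/4]$ and $|G(\alpha)|\le|G(\alpha')|$. Since $N$ is odd, $\mathcal G$ consists of $E/2$ conjugate pairs. Since $N\le8K$, every $v\in\mathcal G$ has $\operatorname{Re}v<\operatorname{Re}\alpha'$. On the unit circle, $|z-v||z-\bar v|=2|\operatorname{Re}z-\operatorname{Re}v|$. For $k\le r$ and large $N$, we have $\operatorname{Re}\zeta^k\ge0.99$, while $\operatorname{Re}\alpha'\le0.81$. Therefore
\[
0<\frac{\operatorname{Re}\alpha'-\operatorname{Re}v}{\operatorname{Re}\zeta^k-\operatorname{Re}v}\le\frac{1.81}{1.99}<0.91,
\]
and $|G(\alpha)|\le0.91^{E/2}|G(\zeta^k)|$. With \eqref{eq:Gup}, this gives $E=O(\log^2N)$, contrary to the hypothesis.

Hence $R=(z-1)^r$, and the samples have degree at most $r-1=O(\log N)$.
\end{proof}

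\begin{thebibliography}{99}
\bibitem{vetterli} M. Vetterli, P. Marziliano, and T. Blu, ``Sampling signals with finite rate of innovation,'' \emph{IEEE Trans. Signal Process.}, vol. 50, no. 6, pp. 1417--1428, 2002.
\bibitem{tur} R. Tur, Y. C. Eldar, and Z. Friedman, ``Innovation rate sampling of pulse streams with application to ultrasound imaging,'' \emph{IEEE Trans. Signal Process.}, vol. 59, no. 4, pp. 1827--1842, 2011.
\bibitem{bkr} A. Bhandari, F. Krahmer, and R. Raskar, ``On unlimited sampling and reconstruction,'' \emph{IEEE Trans. Signal Process.}, vol. 69, pp. 3827--3839, 2021.
\bibitem{ro} E. Romanov and O. Ordentlich, ``Above the Nyquist rate, modulo folding does not hurt,'' \emph{IEEE Signal Process. Lett.}, vol. 26, no. 8, pp. 1167--1171, 2019.
\bibitem{rs} J. L. Romero and I. Shafkulovska, ``Stability in unlimited sampling,'' arXiv:2603.24425, 2026.
\bibitem{sparse} A. Bhandari, F. Krahmer, and R. Raskar, ``Unlimited sampling of sparse signals,'' in \emph{Proc. IEEE ICASSP}, 2018.
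\bibitem{prony} A. Bhandari, F. Krahmer, and T. Poskitt, ``Unlimited sampling from theory to practice: Fourier-Prony recovery and prototype ADC,'' arXiv:2105.05818, 2021.
\bibitem{ussr} A. Bhandari, ``Back in the US-SR: Unlimited sampling and sparse super-resolution with its hardware validation,'' \emph{IEEE Signal Process. Lett.}, vol. 29, 2022.
\bibitem{guo} R. Guo and A. Bhandari, ``Unlocking off-the-grid sparse recovery with unlimited sensing: Simultaneous super-resolution in time and amplitude,'' arXiv:2510.16948, 2025.
\bibitem{me} S. Mulleti and Y. C. Eldar, ``Modulo sampling of FRI signals,'' arXiv:2207.08774, 2022.
\bibitem{zhang} Q. Zhang, J. Zhu, F. Qu, Z. Zhu, and D. W. Soh, ``On the identifiability from modulo measurements under DFT sensing matrix,'' arXiv:2401.00194, 2024.
\bibitem{wald} M. Waldschmidt, ``Integer-valued functions, Hurwitz functions and related topics: A survey,'' arXiv:2002.01223, 2020.
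\bibitem{szego} G. Szeg\H{o}, ``\"Uber Potenzreihen mit endlich vielen verschiedenen Koeffizienten,'' \emph{Sitzungsber. Preuss. Akad. Wiss.}, pp. 88--91, 1922.
\bibitem{fekete} M. Fekete, ``\"Uber die Verteilung der Wurzeln bei gewissen algebraischen Gleichungen mit ganzzahligen Koeffizienten,'' \emph{Math. Z.}, vol. 17, pp. 228--249, 1923.
\bibitem{polya} G. P\'olya, ``\"Uber gewisse notwendige Determinantenkriterien f\"ur die Fortsetzbarkeit einer Potenzreihe,'' \emph{Math. Ann.}, vol. 99, pp. 687--706, 1928.
\bibitem{dob} E. Dobrowolski, ``On the maximal modulus of conjugates of an algebraic integer,'' \emph{Bull. Acad. Polon. Sci.}, vol. 26, pp. 291--292, 1978.
\bibitem{cassels} J. W. S. Cassels, \emph{An Introduction to the Geometry of Numbers}. Springer, 1959.
\bibitem{zygmund} A. Zygmund, \emph{Trigonometric Series}, 2nd ed. Cambridge Univ. Press, 1959.
\bibitem{gs} U. Grenander and G. Szeg\H{o}, \emph{Toeplitz Forms and Their Applications}. Univ. California Press, 1958.
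\bibitem{babai} L. Babai, ``On Lov\'asz' lattice reduction and the nearest lattice point problem,'' \emph{Combinatorica}, vol. 6, pp. 1--13, 1986.
\end{thebibliography}
\end{document}
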